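\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\PP{\mathbb{P}}
\newcommand\MM{\mathcal{M}_1(\mathbb{R}^+)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp moduli of continuity in the large deviations principle for biorthogonal ensembles.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Butez proved a large deviations principle for particles on the half-line with interaction $|x-y||g(x)-g(y)|$, where $g$ is $C^1$ with positive derivative. We determine how much of this regularity is needed, for $g$ continuous on $[0,\infty)$ and a sufficiently confining potential. Among nondecreasing nonconstant $g$, a concave modulus of continuity guarantees the principle if and only if it satisfies the Dini condition. Without monotonicity the threshold is a different integral test, which is sharp among moduli $\omega$ such that $\omega(t)\log^2t$ is monotone near $0$. For instance, the modulus $t^{1/(\log\log 1/t)^\gamma}$, $\gamma>0$, guarantees the principle for nonconstant $g$ exactly when $\gamma\leq2$. For the G\"otze--Venker interaction $|x-y|^2\phi(x-y)$, with $\phi\geq0$ even and bounded and an energy that is not identically infinite, the threshold is H\"older continuity. Beyond each threshold we construct an ensemble whose empirical measures diverge almost surely and satisfy no large deviations principle at speed $n^2$.
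\end{abstract}

\section{Introduction and results}

This note studies how rough the interaction of a biorthogonal ensemble can be before its large deviations principle breaks down. These ensembles go back to Muttalib \cite{muttalib} and Borodin \cite{borodin}. Their density contains the product $\prod_{i<j}|x_i-x_j||g(x_i)-g(x_j)|$. Following Ben Arous and Guionnet \cite{bag}, large deviations for the empirical measure were obtained by Eichelsbacher, Sommerauer and Stolz \cite{ess} when $g$ is an integer power, by Bloom, Levenberg, Totik and Wielonsky \cite{bltw} when $g$ is holomorphic, and by Butez \cite{butez} when $g$ is $C^1$ with positive derivative. A discrete model with power functions is treated in \cite{hmo}. The energy makes sense for any continuous $g$, and its minimizers are studied in that generality in \cite{bltw}, so one may ask whether continuity is enough. A related question is raised at the end of \cite{butez}: what are the optimal conditions on $\phi$ for the interaction $|x-y|^2\phi(x-y)$ of G\"otze and Venker \cite{gv}?

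The general theorems of Chafa\"i, Gozlan and Zitt \cite{cgz} and of Dupuis, Laschos and Ramanan \cite{dlr} do not settle these questions. They assume that every measure can be approximated in energy by absolutely continuous measures. This already fails when $g$ is the Cantor function: the Cantor measure has finite energy, but no absolutely continuous measure does. Berman \cite{berman} studied this approximation property, and its failure, for Coulomb and Riesz gases with an irregular reference measure. Here the reference measure is fixed and only the interaction varies.

Write $\RR^+=[0,\infty)$. Throughout the note we fix $b>0$ and a continuous function $V:\RR^+\to\RR^+$ such that
\[
\varliminf_{x\to\infty}\frac{V(x)}{\log x}>\max(2,b).
\]
An \emph{interaction} is a continuous symmetric function $\Phi:(\RR^+)^2\to\RR^+$ which vanishes on the diagonal. It is \emph{admissible} if $\log\Phi(x,y)\leq\kappa(V(x)+V(y))+C$ for some $\kappa<1$ and $C<\infty$. We consider $n$ particles in $\RR^+$ with joint density
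\begin{equation}\label{gas}
\frac1{Z_n}\prod_{i<j}\Phi(x_i,x_j)\prod_{i=1}^n x_i^{b-1}e^{-nV(x_i)}.
\end{equation}
Their empirical measure $\mu_n=\frac1n\sum_i\delta_{x_i}$ belongs to the space $\MM$ of probability measures, which carries the weak topology. The energy of a measure is
\[
I(\mu)=\iint f\,d\mu\,d\mu,\qquad f(x,y)=-\tfrac12\log\Phi(x,y)+\tfrac12\bigl(V(x)+V(y)\bigr).
\]
The biorthogonal ensemble of a continuous function $g:\RR^+\to\RR$ corresponds to
\[
\Phi_g(x,y)=|x-y|\,|g(x)-g(y)|.
\]
We call $g$ admissible if it is continuous and nonconstant and $\Phi_g$ is admissible. The last condition always holds when $g$ is bounded. We have $0<Z_n<\infty$ for admissible $g$, and also for admissible $\Phi$ with $I\not\equiv\infty$.

\begin{definition}[Standard and erratic ensembles]
The ensemble \eqref{gas} is \emph{standard} if $I\not\equiv\infty$, $n^{-2}\log Z_n\to-\inf I$, and $(\mu_n)$ satisfies a large deviations principle with speed $n^2$ and good rate function $I-\inf I$.

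It is \emph{erratic} if every $\nu\in\MM$ has an open neighborhood $U$ such that $\PP(\mu_n\in U)\leq e^{-n^2}$ for infinitely many $n$.
\end{definition}

In a standard biorthogonal ensemble, $\mu_n$ converges almost surely to the minimizer of $I$, which is unique by \cite[Proposition 2.2]{bltw}. An erratic ensemble satisfies no large deviations principle at speed $n^2$, because a rate function would be at least $1$ everywhere. Its empirical measures also diverge almost surely: cover $\MM$ by countably many sets $U$ as above and use the Borel--Cantelli lemma. Almost sure statements hold for any coupling of the $\mu_n$.

A \emph{modulus} is a continuous, concave, strictly increasing function $\omega$ on $\RR^+$ with $\omega(0)=0$. We write $g\in C^\omega$ if $|g(x)-g(y)|\leq C\omega(|x-y|)$ for some $C$ and all $x,y$. We write $g\in C^\omega_{\rm loc}$ if this holds on each compact subset of $(0,\infty)$. Our main result involves the integral
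\[
\mathcal J(\omega)=\int_0^{1/2}\frac{\sqrt{\log^+(1/\omega(t))}}{t\,\log^{3/2}(1/t)}\,dt .
\]

\begin{theorem}[Threshold for general functions]\label{general}
Let $\omega$ be a modulus.
\begin{enumerate}
\item[(a)] If $\mathcal J(\omega)<\infty$, there is a bounded $g\in C^\omega$ such that $I\not\equiv\infty$ and the ensemble is erratic.
\item[(b)] If $\mathcal J(\omega)=\infty$ and $\omega(t)\log^2t$ is monotone near $0$, the ensemble of every admissible $g\in C^\omega_{\rm loc}$ is standard.
\end{enumerate}
\end{theorem}

Part (b) covers all admissible H\"older functions, with no assumption of injectivity, and a little more. If $\omega(t)=t^{1/(\log\log1/t)^\gamma}$ near $0$, with $\gamma>0$, then (b) applies for $\gamma\leq2$ and (a) applies for $\gamma>2$.

Monotone functions can be much rougher, and for them we have a criterion for each individual $g$. Recall that a set is polar if it has zero logarithmic capacity. We say that $g$ is \emph{log-singular} if there are polar Borel sets $E,E'$ such that $g(\RR^+\setminus E)\subset E'$. Bishop \cite{bishop} introduced this notion for circle homeomorphisms in his work on conformal welding.

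\begin{theorem}[Characterization for monotone functions]\label{monotone}
Let $g$ be admissible and nondecreasing. If $g$ is not log-singular, its ensemble is standard. If $g$ is log-singular, then $I\equiv\infty$ and $n^{-2}\log Z_n\to-\infty$.
\end{theorem}

Let $\mathcal X_\omega$ be the set of nondecreasing $g:\RR^+\to[0,1]$ such that $|g(x)-g(y)|\leq\omega(|x-y|)$ for all $x,y$. It is a compact metrizable space for locally uniform convergence.

\begin{theorem}[Threshold for monotone functions]\label{dini}
Let $\omega$ be a modulus.
\begin{enumerate}
\item[(a)] If $\int_0^1\omega(t)\,dt/t=\infty$, then for all $g$ in a dense $G_\delta$ subset of $\mathcal X_\omega$, the function $g$ is strictly increasing, its ensemble is erratic, and almost surely every element of $\MM$ is a limit point of $(\mu_n)$.
\item[(b)] If $\int_0^1\omega(t)\,dt/t<\infty$ (the Dini condition), the ensemble of every admissible nondecreasing $g\in C^\omega_{\rm loc}$ is standard.
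\end{enumerate}
\end{theorem}

The last theorem answers the question of \cite{butez} on the G\"otze--Venker model, on the half-line and in terms of the modulus of continuity of $\phi$. The difficulty comes from the zeros of $\phi$.

\begin{theorem}[Threshold for the G\"otze--Venker interaction]\label{holder}\leavevmode
\begin{enumerate}
\item[(a)] Let $\omega$ be a modulus which is not $O(t^\alpha)$ at $0$ for any $\alpha>0$. There is a bounded even function $\phi\in C^\omega$ on $\RR$, positive outside $0$, such that $\Phi(x,y)=|x-y|^2\phi(x-y)$ has $I\not\equiv\infty$ and an erratic ensemble.
\item[(b)] Every admissible, locally H\"older interaction $\Phi$ with $I\not\equiv\infty$ has a standard ensemble. In particular this holds for $|x-y|^2\phi(x-y)$ when $\phi\geq0$ is even, bounded and locally H\"older and $I\not\equiv\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}[Assumptions on $g$ and $V$]
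We require $g$ to be finite at the origin. This leaves out the function $g=\log$ considered in \cite{butez}. Our subject is local regularity, and we have not tried to optimize the conditions at $0$ and at infinity.
\end{remark}

Section \ref{sec:ldp} proves Theorem \ref{monotone} and the three statements (b). Section \ref{sec:ex} contains the three constructions.

\section{Proof of the large deviations principles.}\label{sec:ldp}

The upper bound is classical, see \cite{bag,cgz}, and we only recall its proof. The thresholds come from the lower bound. Let $d\rho=x^{b-1}e^{-V(x)}dx$, which is a finite measure. We work with the non-normalized laws
\[
Q_n(A)=Z_n\PP(\mu_n\in A)=\int 1_{\mu_n\in A}\exp\Bigl(-\sum_{i\neq j}f(x_i,x_j)\Bigr)d\rho^{\otimes n}.
\]

\subsection{Study of the rate function.}

Admissibility gives $f(x,y)\geq c(V(x)+V(y))-C$ with $c>0$. The functions $I_M(\mu)=\iint\min(f,M)\,d\mu\,d\mu$ are continuous and increase to $I$. Hence $I$ is lower semi-continuous with compact sublevel sets. Also,
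\[
Q_n(F)\leq\rho(\RR^+)^n\exp\bigl(nM-n^2\inf_FI_M\bigr).
\]
If $I_M(\nu_M)\leq a$ for all integers $M$, then $\varlimsup_M\nu_M(V>R)\leq(a+C)/(cR)$. So $(\nu_M)$ is tight, and its limit points satisfy $I\leq a$. Therefore $\inf_FI_M\to\inf_FI$ for closed $F$, and
\begin{equation}\label{upper}
\varlimsup_{n\to\infty} n^{-2}\log Q_n(F)\leq-\inf_FI\qquad\text{for every closed set }F.
\end{equation}

We will estimate energies with dyadic sums. Let $\mathcal D_j$ be the family of intervals $[m2^{-j},(m+1)2^{-j})$, $m\in\ZZ$. For a probability measure $\lambda$ on $\RR$, set
\[
\|\lambda\|_j^2=\sum_{D\in\mathcal D_j}\lambda(D)^2,\qquad N(\lambda)^2=\sum_{j\geq1}\|\lambda\|_j^2 .
\]
Then
\begin{equation}\label{dyadic1}
\|\lambda\|_j^2\leq\lambda\otimes\lambda\bigl(|x-y|<2^{-j}\bigr)\leq3\|\lambda\|_j^2 .
\end{equation}
Summing over $j$ gives, for every integer $r\geq0$,
\begin{equation}\label{dyadic2}
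N(\lambda)^2\leq2\iint\log^+\frac1{|x-y|}\,d\lambda\,d\lambda,\qquad
\iint\log^+\frac{2^{-r}}{|x-y|}\,d\lambda\,d\lambda\leq3\sum_{j\geq r}\|\lambda\|_j^2 .
\end{equation}
Thus, for $\Phi=\Phi_g$ and compactly supported $\mu$, the energy $I(\mu)$ is finite if and only if $N(\mu)$ and $N(g_*\mu)$ are finite. Here $g_*\mu$ is the image of $\mu$ under $g$.

Let $J\subset(0,\infty)$ be a compact interval on which $g$ is not constant. We denote by $\nu_J$ the image of the uniform law on $g(J)$ under the map $u\mapsto\min\{x\in J:g(x)=u\}$. Then $g_*\nu_J$ is uniform on $g(J)$. If $g$ has modulus $C\omega$ on $J$, then
\begin{equation}\label{nuJ}
\|\nu_J\|_j^2\leq\max_{D\in\mathcal D_j}\nu_J(D)\leq\min\Bigl(1,\frac{C\omega(2^{-j})}{|g(J)|}\Bigr).
\end{equation}

\begin{lemma}\label{finite}
Let $g$ be admissible. Then $I\equiv\infty$ if and only if $g$ is log-singular. This does not happen if $g\in C^\omega_{\rm loc}$ and $\omega$ satisfies the Dini condition.
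\end{lemma}

\begin{proof}
The Dini condition means that $\sum_j\omega(2^{-j})<\infty$, and then $I(\nu_J)<\infty$ by \eqref{nuJ}.

For the equivalence we use three facts from \cite[Chapter 3]{ransford}. A compactly supported measure of finite logarithmic energy does not charge polar Borel sets. A countable union of polar Borel sets is polar. The logarithmic potential of a compactly supported probability measure is infinite only on a polar Borel set.

If $I(\mu)<\infty$, we may restrict $\mu$ and assume that it has compact support. Then neither $\mu$ nor $g_*\mu$ charges polar sets, so $g$ is not log-singular.

For the converse we apply the classical construction of Evans potentials to a sum of two kernels. Assume that $I\equiv\infty$, and take an integer $R$ such that $g$ is not constant on $[0,R]$. On $[0,R]^2$, let
\[
k(x,y)=\log\frac A{|x-y|}+\log\frac A{|g(x)-g(y)|},
\]
with $A$ so large that both terms are nonnegative. Choose $x_1,\dots,x_n$ minimizing $\sum_{i\neq j}k(x_i,x_j)$. Write the minimum as $n^2e_n$, and let $\lambda_n$ be the empirical measure of these points. We have $e_n<\infty$, and the truncation argument above shows that $e_n\to\infty$. By minimality, $\sum_{j\neq i}k(x,x_j)\geq\sum_{j\neq i}k(x_i,x_j)$ for each $i$ and each $x\in[0,R]$. Summing over $i$ gives $\int k(x,y)\,d\lambda_n(y)\geq e_n$.

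Let $\lambda=\sum_{m\geq1}2^{-m}\lambda_{n_m}$, where $e_{n_m}\geq2^m$. Then $\int k(x,y)\,d\lambda(y)=\infty$ for every $x\in[0,R]$. So either the potential of $\lambda$ is infinite at $x$, or that of $g_*\lambda$ is infinite at $g(x)$. Taking unions over $R$ gives the sets $E$ and $E'$.
\end{proof}

\subsection{Proof of the lower bound.}

We call $\mu$ \emph{accessible} if $\varliminf n^{-2}\log Q_n(U)\geq-I(\mu)$ for every open set $U\ni\mu$. By \eqref{upper}, the ensemble is standard as soon as $I\not\equiv\infty$ and every measure is accessible.

\subsection*{First step: Reduction to compact support.}

If accessible measures $\lambda_m$ converge to $\mu$ and $I(\lambda_m)\to I(\mu)$, then $\mu$ is accessible. A measure of finite energy has no atoms, and its normalized restrictions to $[1/m,m]$ approximate it in this sense, by dominated convergence. In the rest of this section we therefore assume that $I(\mu)<\infty$ and that $\mu$ is supported in a compact interval $K\subset(0,\infty)$. The density of $\rho$ is bounded below near $K$.

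\subsection*{Second step: Monotone functions.}

We place the particles between quantiles, as in \cite{hiaipetz,butez}. Monotonicity allows us to do this without first smoothing $\mu$.

\begin{lemma}\label{quantile}
If $\Phi=\Phi_g$ and $g$ is nondecreasing on $K$, then $\mu$ is accessible.
\end{lemma}

\begin{proof}
Let $q:(0,1]\to K$ be the quantile function of $\mu$, and let $A=\max_{K^2}\Phi$. The function $F(u,v)=\log\bigl(A/\Phi(q(u),q(v))\bigr)$ is nonnegative and integrable on $\{0<u<v<1\}$. It does not decrease when the interval $[u,v]$ shrinks. Let $\varepsilon_n$ be its integral over $\{0<v-u<1/n\}$, so that $\varepsilon_n\to0$. Consider the box
\[
\Delta_n=\prod_{i=1}^n\Bigl[q\bigl(\tfrac{i-1/2}n\bigr),q\bigl(\tfrac in\bigr)\Bigr].
\]
The empirical measures of the points of $\Delta_n$ converge uniformly to $\mu$.

Let $x\in\Delta_n$. If $j\geq i+3$, then $\log(A/\Phi(x_i,x_j))$ is at most the mean of $F$ over the square $(\frac in,\frac{i+1}n)\times(\frac{j-2}n,\frac{j-1}n)$. These squares are disjoint. If $j$ is $i+1$ or $i+2$, it is at most the mean of $F$ over the triangle $\{\frac in<u<v<\frac{i+1/2}n\}$, which has area $1/(8n^2)$. Hence
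\[
\sum_{i<j}\log\frac A{\Phi(x_i,x_j)}\leq n^2\iint_{u<v}F+16n^2\varepsilon_n ,
\]
and so $\sum_{i\neq j}f(x_i,x_j)\leq n^2I(\mu)+o(n^2)$ uniformly on $\Delta_n$.

Let $\ell_i$ be the length of the $i$-th side of $\Delta_n$. Since $\Phi(x,y)\leq C|x-y|$ on $K^2$, we have $\log(1/\ell_i)\leq F+C'$ on the triangle $\{\frac{i-1/2}n<u<v<\frac in\}$. Thus $\sum_i\log(1/\ell_i)\leq8n^2\varepsilon_n+C'n$, and $\rho^{\otimes n}(\Delta_n)\geq e^{-o(n^2)}$.
\end{proof}

Lemmas \ref{finite} and \ref{quantile}, together with \eqref{upper}, prove Theorem \ref{monotone} and Theorem \ref{dini}(b).

\subsection*{Third step: Sampling and deletion.}

Call a pair $(x,y)\in K^2$ \emph{$t$-stable} if $\Phi(x',y')\geq\Phi(x,y)/4$ whenever $|x'-x|\leq t$ and $|y'-y|\leq t$. Let $\beta(t)$ be the $\mu\otimes\mu$-measure of the set of pairs that are not $t$-stable.

\begin{lemma}\label{stable}
If $\beta(t)\log(1/t)\to0$ as $t\to0$, then $\mu$ is accessible.
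\end{lemma}

\begin{proof}
Adding a constant to $V$, we may assume that $f\geq0$. For each $\delta>0$ we have $n\beta(e^{-\delta n})\to0$. So there are $t_n\to0$ with $\log(1/t_n)=o(n)$ and $n\beta(t_n)\to0$. For a $t_n$-stable pair $(x,y)$, let $f_n(x,y)$ be the supremum of $f$ on $[x-t_n,x+t_n]\times[y-t_n,y+t_n]$. For other pairs let $f_n=f$. Then $f\leq f_n\leq f+C$ and $f_n\to f$ pointwise, so $\iint f_n\,d\mu\,d\mu\to I(\mu)$.

Fix $\varepsilon>0$ and draw $m=\lceil(1+\varepsilon)n\rceil$ independent points $y_i$ with law $\mu$. By Markov's inequality,
\[
\sum_{i\neq j}f_n(y_i,y_j)\leq(1+\varepsilon)m^2\iint f_n\,d\mu\,d\mu
\]
with probability at least $\varepsilon/(1+\varepsilon)$. The expected number of unstable pairs is at most $m^2\beta(t_n)=o(n)$. So, with probability tending to $1$, there are at most $\varepsilon n$ unstable pairs and the empirical measure is within $\varepsilon$ of $\mu$ in the bounded Lipschitz metric.

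Choose a sample with these three properties. Delete one point from each unstable pair, and then further points until exactly $n$ remain. On the box $\prod_i[y_i-t_n,y_i+t_n]$ formed from the remaining points, $\mu_n$ is within $O(\varepsilon)$ of $\mu$ and
\[
\sum_{i\neq j}f(x_i,x_j)\leq n^2\bigl((1+\varepsilon)^3I(\mu)+o(1)\bigr).
\]
The box has $\rho^{\otimes n}$-measure at least $(ct_n)^n=e^{-o(n^2)}$. We conclude by letting $\varepsilon\to0$.
\end{proof}

Suppose that $\Phi$ is $\alpha$-H\"older near $K^2$. Then an unstable pair satisfies $\Phi(x,y)\leq Ct^\alpha$. Since $\log\Phi$ is $\mu\otimes\mu$-integrable, $\beta(t)=o(1/\log(1/t))$. This proves Theorem \ref{holder}(b).

\begin{lemma}\label{bounded}
Let $\Phi=\Phi_g$ with $g\in C^\omega_{\rm loc}$, where $\omega$ satisfies the Dini condition. If $g_*\mu$ has a bounded density, then $\mu$ is accessible.
\end{lemma}

\begin{proof}
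For an unstable pair, one of the two factors of $\Phi_g$ can be halved. So $|x-y|\leq4t$ or $|g(x)-g(y)|\leq C\omega(t)$. In both cases $|g(x)-g(y)|\leq C'\omega(t)$, and hence $\beta(t)=O(\omega(t))$. Finally, $\omega(t)\log(1/t)\leq2\int_t^{\sqrt t}\omega(u)\,du/u\to0$.
\end{proof}

\subsection*{Last step: Averaging over scales.}

We now prove Theorem \ref{general}(b) by approximating $\mu$ with measures covered by Lemma \ref{bounded}. We build one approximation at each scale. We have no uniform bound on their energies, but their errors are nearly orthogonal, and a suitable average has bounded energy.

Cutting the integral at the points $2^{-2^k}$ shows that, for any modulus,
\begin{equation}\label{series}
\mathcal J(\omega)<\infty\iff\sum_k\Bigl(2^{-k}\log^+\frac1{\omega(2^{-2^k})}\Bigr)^{1/2}<\infty .
\end{equation}
If $\omega(t)\log^2t$ were nonincreasing near $0$, we would have $\omega(t)\geq c/\log^2t$ there, and $\mathcal J(\omega)$ would be finite. So it is nondecreasing near $0$, and $\omega$ satisfies the Dini condition. Set $h_k=2^k\omega(2^{-2^k})$. There is $k_0$ such that, for $k\geq k_0$,
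\begin{equation}\label{tail}
h_k<|g(K)|,\qquad h_{k+1}\leq h_k/2,\qquad\sum_{j>2^k}\omega(2^{-j})\leq h_k .
\end{equation}
For $k>k_0$, let
\[
d_k=\log(h_{k-1}/h_k),\qquad p_k=\mu\otimes\mu\bigl(|g(x)-g(y)|\leq2h_k\bigr)>0 .
\]
We have $\log^+(1/\omega(2^{-2^k}))\leq C+k+\sum_{k_0<l\leq k}d_l$. Since the square root is subadditive, the divergence of the series in \eqref{series} implies $\sum_k(2^{-k}d_k)^{1/2}=\infty$. On the other hand,
\[
\sum_kp_kd_k\leq\iint\log^+\frac{2h_{k_0}}{|g(x)-g(y)|}\,d\mu\,d\mu<\infty .
\]
Hence $p_k\to0$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{diverge}
\sum_k\frac1{2^kp_k}=\infty .
\end{equation}

\emph{One scale.} Starting from the left, cut $K$ each time the oscillation of $g$ since the last cut reaches $h_k$. Merge the remainder with the last full interval. This divides $K$ into finitely many intervals $J$ with $h_k\leq|g(J)|\leq2h_k$. In particular $\sum_J\mu(J)^2\leq p_k$. Define
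\[
\mu^k=\sum_J\mu(J)\,\nu_J .
\]
The distribution functions of $\mu^k$ and $\mu$ differ by at most $\max_J\mu(J)\leq\sqrt{p_k}$. So $\mu^k\to\mu$.

Let $u_k$ be the uniform law on $[-2h_k,2h_k]$. For $x\in J$ we have $g_*\nu_J\leq4\,\delta_{g(x)}*u_k$, and so $g_*\mu^k\leq4\,(g_*\mu)*u_k$. Thus $g_*\mu^k$ has a bounded density. By \eqref{dyadic1}, a translation multiplies $N$ by at most $\sqrt3$. Minkowski's inequality then gives
\begin{equation}\label{gbound}
N(g_*\mu^k)\leq4\sqrt3\,N(g_*\mu).
\end{equation}

Now let $D\in\mathcal D_j$. The intervals $J\subset\overline D$ contribute at most $\mu(D)$ to $\mu^k(D)$, and at most two other intervals contribute. Hence $\mu^k(D)\leq\mu(D)+\bigl(2\sum_J\mu(J)^2\nu_J(D)^2\bigr)^{1/2}$. With \eqref{nuJ} we obtain
\begin{equation}\label{xbound}
\|\mu^k\|_j\leq\|\mu\|_j+\sqrt{2p_k}\;1_{j\leq2^k}+\Bigl(\frac{2C\omega(2^{-j})}{h_k}\Bigr)^{1/2}1_{j>2^k}.
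\end{equation}

\emph{Averaging.} Let $\lambda=\sum_kw_k\mu^k$ be a finite convex combination, and put $z_k=w_k(2^kp_k)^{1/2}$. Since $\sum_{m\in\ZZ}2^{-|m|/2}\leq6$,
\[
\sum_{j\geq1}\Bigl(\sum_kw_k\sqrt{p_k}\,1_{j\leq2^k}\Bigr)^2=\sum_{k,l}z_kz_l\,2^{-|k-l|/2}\leq6\sum_kz_k^2 .
\]
By \eqref{xbound}, \eqref{tail} and Minkowski's inequality,
\[
N(\lambda)\leq N(\mu)+\Bigl(12\sum_kw_k^2\,2^kp_k\Bigr)^{1/2}+\sqrt{2C}.
\]
Given $m>k_0$, use \eqref{diverge} to choose $m'$ such that $S=\sum_{k=m}^{m'}(2^kp_k)^{-1}\geq1$. Take $w_k=(S2^kp_k)^{-1}$ for $m\leq k\leq m'$. Then $\sum_kw_k^22^kp_k=1/S\leq1$. The resulting measures $\lambda_m$ are supported in $K$ and converge to $\mu$. The sequence $N(\lambda_m)$ is bounded, and so is $N(g_*\lambda_m)$ by \eqref{gbound}.

\emph{Convergence of the energies.} Consider the vectors $\bigl(\lambda_m(D),g_*\lambda_m(D)\bigr)_D$, indexed by $D\in\bigcup_{j\geq1}\mathcal D_j$. They are bounded in $\ell^2$. They converge coordinatewise to the corresponding vector for $\mu$, because $\mu$ and $g_*\mu$ have no atoms. So they converge weakly in $\ell^2$. By Mazur's lemma, there are finite convex combinations $\lambda_m'$ of $\{\lambda_l:l\geq m\}$ whose vectors converge in norm. We still have $\lambda'_m\to\mu$.

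By the second inequality in \eqref{dyadic2}, the functions $\log|x-y|$ and $\log|g(x)-g(y)|$ are uniformly integrable with respect to the measures $\lambda'_m\otimes\lambda'_m$. Hence $I(\lambda'_m)\to I(\mu)$. Each $\lambda'_m$ is accessible by Lemma \ref{bounded}, so $\mu$ is accessible. Lemma \ref{finite} shows that $I\not\equiv\infty$. This proves Theorem \ref{general}(b).\qed

\section{Construction of erratic ensembles.}\label{sec:ex}

We will use several times the following consequence of concavity:
\begin{equation}\label{concave}
\min(1,u/t)\leq\omega(u)/\omega(t)\qquad(u,t>0).
\end{equation}

\subsection{Proof of Theorem \ref{general}(a).}

The function $g$ will separate the points of a Cantor set, and will be locally constant elsewhere except on short ramps. For some values of $n$, the particles can sit near the Cantor set at a bounded cost. For other values, the relevant neighborhood of the Cantor set has too little volume. The particles are then forced onto the ramps, which have small capacity.

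\subsection*{First step: The function $g$.}

We may assume that $\omega(1)\leq1/2$. The sequence $\sigma_k=\log_2(1/\omega(2^{-2^k}))\geq1$ is increasing, and $\varepsilon_k=(2^{-k}\sigma_k)^{1/2}$ is summable by \eqref{series}. Let $\tau\in(0,1/20)$; it will be chosen below in terms of $V$ only. Take integers $2\leq k_1<k_2<\cdots$, whose gaps are even and unbounded, such that $S_i=2^{k_i}$ satisfies
\[
\sum_{i\geq1}\bigl(\sigma_{k_{i+1}}/S_i\bigr)^{1/2}=\sum_{i\geq1}2^{(k_{i+1}-k_i)/2}\varepsilon_{k_{i+1}}\leq\tau .
\]
To do so, start far enough out and use gaps equal to $2$, except for one gap $2r$ for each $r\geq2$, placed so late that its term is at most $2^{-r}\tau$.

Let $m_0=1$, and for $i\geq1$ let $m_i$ be the largest power of $2$ not exceeding $(\sigma_{k_{i+1}}S_i)^{1/2}$. The ratios $q_i=m_i/m_{i-1}$ are integers, at least $2$, and unbounded. We have
\begin{equation}\label{sums}
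\sum_{i\geq1}\frac{m_i}{S_i}\leq\tau,\qquad\sum_{i\geq1}\frac{\sigma_{k_{i+1}}}{m_i}\leq2\tau .
\end{equation}
Choose an infinite set $\mathcal N$ of indices with $\sum_{i\in\mathcal N}q_i^{-1/2}\leq1$. Put $e_i=m_{i-1}q_i^{1/2}$ for $i\in\mathcal N$, and $e_i=0$ otherwise. Define $L_0=0$ and $L_i=L_{i-1}+\log_2q_i+2+e_i$. Then
\begin{equation}\label{sumL}
\sum_{i\geq1}\frac{L_i}{m_i}\leq2\sum_{i\geq1}\frac{L_i-L_{i-1}}{m_i}\leq10 .
\end{equation}
In particular $L_i+2\leq11m_i\leq S_i$.

We define nested sets $\Gamma_i$, each made of $m_i$ closed intervals of length $2^{-L_i}$. Start with $\Gamma_0=[1,2]$. Divide the middle half of each interval of $\Gamma_{i-1}$ into $q_i$ equal cells. At the left end of each cell, place an interval of length $2^{-L_i}$, called a child. A child fills at most half of its cell. The children form $\Gamma_i$, and $|\Gamma_i|=m_i2^{-L_i}\leq2^{-e_i}$.

Let $h_1=1$, and let $h_i=4^{-i}\omega(2^{-S_i})/m_{i-1}$ for $i\geq2$. Then $h_{i+1}\leq h_i/(4q_i)$, so
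\begin{equation}\label{heights}
\sum_{l>i}h_l\leq\frac{h_i}{3q_i}.
\end{equation}
Let $g_i$ vanish outside $\Gamma_i$. On the $r$-th child of each interval of $\Gamma_{i-1}$, where $1\leq r\leq q_i$, let its graph be a trapezoid of height $rh_i/q_i$, with a linear ramp of width $2^{-S_i}$ at each end. Since $S_i\geq L_i+2$, the function $g_i$ is constant on the middle half of the child. Let $T_i$ be the union of the $2m_i$ closed intervals that carry the ramps. Finally, set
\[
g=\sum_{i\geq1}g_i .
\]
By \eqref{concave}, $|g_i(x)-g_i(y)|\leq h_i\,\omega(|x-y|)/\omega(2^{-S_i})$. So $g\in C^\omega$. Also $0\leq g\leq2$, and hence
\begin{equation}\label{coercive}
f(x,y)\geq\tfrac12\log^+\frac1{|x-y|}-C_V,
\end{equation}
where $C_V\geq0$ depends only on $V$. On an ascending ramp of $T_1$, the function $g$ is affine and increasing. The uniform law on this ramp has finite energy, and it is accessible by Lemma \ref{quantile}. Thus $I\not\equiv\infty$, and for some $B'$ and all large $n$,
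\begin{equation}\label{roughZ}
Z_n\geq e^{-B'n^2}.
\end{equation}

\subsection*{Second step: Measures of large energy are avoided when $n=m_i$.}

Let $n=m_i$, and place one particle in the middle half of each interval of $\Gamma_i$. Let $1\leq l\leq i$. Suppose that two particles $x,y$ lie in the children $r\neq r'$ of the same interval of $\Gamma_{l-1}$. The functions $g_1,\dots,g_{l-1}$ agree at $x$ and $y$. By \eqref{heights},
\[
|x-y|\geq2^{-L_{l-1}-2}\,\frac{|r-r'|}{q_l},\qquad|g(x)-g(y)|\geq\frac{h_l}2\,\frac{|r-r'|}{q_l}.
\]
For given $l,r,r'$ there are $n^2/(m_{l-1}q_l^2)$ such ordered pairs. Since $q^{-2}\sum_{r\neq r'}\log(q/|r-r'|)\leq2$ when $r,r'$ range over $\{1,\dots,q\}$, we get
\[
-\frac1{n^2}\sum_{a\neq a'}\log\Phi_g(x_a,x_{a'})\leq\sum_{l\geq1}\frac{L_{l-1}+\log(1/h_l)+7}{m_{l-1}}\leq A .
\]
Here $A$ is an absolute constant. This follows from \eqref{sums} and \eqref{sumL}, together with $m_l\geq2^l$ and $\log(1/h_{l+1})\leq\sigma_{k_{l+1}}+2l+2+\log m_l$.

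These configurations have $\rho^{\otimes n}$-measure at least $(c2^{-L_i})^n$, which is $e^{-o(n^2)}$ by \eqref{sumL}. So $Z_n\geq e^{-Bn^2}$ for $n=m_i$ and $i$ large, where $B=A+\max_{[1,2]}V+1$ does not depend on $\tau$. A measure $\nu$ with $I(\nu)>B+2$ has a closed neighborhood $F$ on which $I\geq B+2$. By \eqref{upper}, $\PP(\mu_n\in F)\leq e^{-n^2}$ for $n=m_i$ and $i$ large.

\subsection*{Last step: The other measures are avoided along a second subsequence.}

Let $\lambda$ be a probability measure, and let $\delta\geq0$ satisfy $\delta\leq\|\lambda\|_j^2$ for all $j$. For $j\leq S_l$, the set $T_l$ meets at most $4m_l$ intervals of $\mathcal D_j$, so $\lambda(T_l)^2\leq4m_l\|\lambda\|_j^2$. Averaging over $j$ gives
\[
\lambda(T_l)^2\leq4m_l\delta+\frac{8m_l}{S_l}\sum_{S_l/2<j\leq S_l}\bigl(\|\lambda\|_j^2-\delta\bigr).
\]
These ranges of $j$ are disjoint. With $\tau_p=\sum_{l\geq p}m_l/S_l$, the Cauchy--Schwarz inequality gives
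\begin{equation}\label{ramps}
\sum_{p\leq l<i}\lambda(T_l)\leq7\sqrt{m_{i-1}\delta}+\Bigl(8\tau_p\sum_{j\geq1}\bigl(\|\lambda\|_j^2-\delta\bigr)\Bigr)^{1/2}.
\end{equation}

If $I(\nu)\leq B+2$, then $N(\nu)^2\leq4(B+2+C_V)$ by \eqref{dyadic2} and \eqref{coercive}. We now fix $\tau$ so that $32\tau(B+2+C_V)<1/4$. By \eqref{ramps} with $\delta=0$, every such $\nu$ belongs to each of the open sets
\[
U_p=\{\lambda:\lambda(T_1\cup\dots\cup T_{p-1})<1/2\}.
\]
It remains to find $p$ such that $\PP(\mu_n\in U_p)\leq e^{-n^2}$ for infinitely many $n$.

For $i\in\mathcal N$, take $n=\lceil m_{i-1}q_i^{1/4}\rceil$. As $i\to\infty$ in $\mathcal N$, we have $n/m_{i-1}\to\infty$ and $e_i/n\to\infty$. We bound the number of particles in three regions.

First, outside $\Gamma_i\cup T_1\cup\dots\cup T_{i-1}$, the function $g$ takes at most $m_0+\dots+m_{i-1}\leq2m_{i-1}$ values. Almost surely the values of $g$ at the particles are distinct. So this region contains $o(n)$ particles.

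Second, by \eqref{coercive}, \eqref{roughZ} and a union bound over subsets of particles,
\[
\PP\bigl(\mu_n(\Gamma_i)\geq1/4\bigr)\leq e^{Cn^2}2^{-e_in/4}\leq e^{-2n^2}
\]
for large $i\in\mathcal N$.

Third, $\|\mu_n\|_j^2-1/n$ is $n^{-2}$ times the number of ordered pairs of distinct particles that lie in the same interval of $\mathcal D_j$. By \eqref{coercive},
\[
\sum_{j\geq1}\Bigl(\|\mu_n\|_j^2-\frac1n\Bigr)\leq\frac2{n^2}\sum_{a\neq a'}\log^+\frac1{|x_a-x_{a'}|}\leq4C_V+\frac4{n^2}\sum_{a\neq a'}f(x_a,x_{a'}).
\]
By \eqref{roughZ}, there is $M$ such that the left side exceeds $M$ with probability at most $e^{-2n^2}$ for all large $n$. Fix $p$ with $(8\tau_pM)^{1/2}\leq1/8$. When the left side is at most $M$, inequality \eqref{ramps} with $\delta=1/n$ gives $\mu_n(T_p\cup\dots\cup T_{i-1})\leq1/8+o(1)$.

Altogether, $\mu_n(T_1\cup\dots\cup T_{p-1})\geq5/8-o(1)$ with probability at least $1-2e^{-2n^2}$. So $\PP(\mu_n\in U_p)\leq e^{-n^2}$ for large $i\in\mathcal N$, and the ensemble is erratic.\qed

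\subsection{Proof of Theorem \ref{dini}(a).}

Here $\sum_j\omega(2^{-j})=\infty$. By concavity, $\omega(t)/t\to\infty$ as $t\to0$.

\subsection*{First step: Staircases over polar sets.}

We use the usual Cantor set associated with a gauge function. Let $\omega_1$ be a positive multiple of $\omega$, and let $0<h\leq\omega_1(\delta)$. Define $\ell_i$ by $\omega_1(\ell_i)=2^{-i}h$. Then $\ell_0\leq\delta$, and $\ell_{i+1}\leq\ell_i/2$ by concavity. Start from $[0,\ell_0]$, and replace each interval of length $\ell_i$ by its two end subintervals of length $\ell_{i+1}$. Let $T$ be the limit set, and let $F$ be $h$ times the distribution function of its natural probability measure. We call $F$ a staircase of height $h$.

Let $\ell_{i+1}\leq r<\ell_i$. An interval of length $r$ overlaps at most two intervals of generation $i$, so $F$ increases on it by at most $2^{1-i}h\leq4\omega_1(r)$. The bound $4\omega_1(r)$ is trivial for $r\geq\ell_0$. So $F$ has modulus $4\omega_1$. Also, $T$ is covered by $2^{i+1}\leq2h/\omega_1(r)$ intervals of length $r$. Hence every probability measure $\lambda$ on $T$ satisfies $\|\lambda\|_j^2\geq c\,\omega(2^{-j})$ for large $j$, and $N(\lambda)=\infty$. Thus $T$ is polar.

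\subsection*{Second step: Forcing a given measure.}

Let $U\subset\MM$ be open and nonempty, and let $n_0\geq1$. Let $\mathcal O(U,n_0)$ be the set of nonconstant $g\in\mathcal X_\omega$ such that $\PP(\mu_n\notin U)<e^{-n^2}$ for some $n\geq n_0$. This set is open, by dominated convergence. We show that it is dense.

The set $\mathcal X_\omega$ is convex. By \eqref{concave}, it contains a positive multiple of $x/(1+x)$. Averaging an element of $\mathcal X_\omega$ over small translations makes it Lipschitz. So it suffices to approximate a Lipschitz, strictly increasing function $G\in(1-2\eta)\mathcal X_\omega$, where $0<\eta<1/2$. Choose in $U$ a finitely supported measure $\sum_a\pi_a\delta_{y_a}$, with $\pi_a>0$ and distinct $y_a>0$.

Take $\delta$ small, and let $R$ be a large multiple of $\delta$. On each interval $[m\delta,(m+1)\delta]\subset[0,R]$, replace $G$ by a translated staircase with the same end values, built with $\omega_1=\eta\omega/8$. This is possible because the heights are $O(\delta)$ and $\omega(\delta)/\delta\to\infty$. Extend the result by a constant after $R$, and call it $H$. An increment of $H$ consists of an increment of $G$ between grid points and at most two partial staircases. So $H\in(1-\eta)\mathcal X_\omega$.

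The function $H$ is locally constant outside a compact polar set $T$. It is as close to $G$ as we wish, so we may assume that the values $H(y_a)$ are distinct. After moving the $y_a$ slightly, we may also assume that $y_a\notin T$. For large $L$, let
\[
J_a=[y_a,y_a+e^{-L/\pi_a}],\qquad g_L(x)=H(x)+\eta\min(1,\omega(1))\,\Bigl|[0,x]\cap\bigcup_aJ_a\Bigr| .
\]
Then $g_L\in\mathcal X_\omega$, and $g_L\to H$ as $L\to\infty$.

Consider the ensemble of $g_L$. A measure $\lambda$ with $I(\lambda)<\infty$ charges neither $T$ nor any interval on which $g_L$ is constant. So it is carried by $\bigcup_aJ_a$. Uniformly in large $L$, we have $f(x,y)=-\log|x-y|+O(1)$ on $J_a^2$, and $f=O(1)$ on $J_a\times J_{a'}$ for $a\neq a'$. Therefore
\[
I(\lambda)\geq L\sum_a\frac{\lambda(J_a)^2}{\pi_a}-C=L+L\sum_a\frac{(\lambda(J_a)-\pi_a)^2}{\pi_a}-C .
\]
For $L$ large and $\lambda\notin U$, the last sum is bounded below by a positive constant. On the other hand, spreading the mass $\pi_a$ uniformly on each $J_a$ gives a measure with $I\leq L+C$. So $\inf_{U^c}I-\inf I>1$ for large $L$. The ensemble is standard by Theorem \ref{monotone}, and hence $g_L\in\mathcal O(U,n_0)$.

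\subsection*{Last step: The category argument.}

For rational $0\leq x<y$, the set $\{g:g(x)<g(y)\}$ is also open and dense. Intersect all these sets with all the sets $\mathcal O(U,n_0)$, where $U$ runs over a countable base. By Baire's theorem, we obtain a dense $G_\delta$ set of strictly increasing functions.

For such a function and each basic $U$, we have $\PP(\mu_n\notin U)<e^{-n^2}$ for infinitely many $n$. By the Borel--Cantelli lemma, almost surely $(\mu_n)$ visits every basic set infinitely often. Every measure has a neighborhood disjoint from some basic set, so the ensemble is erratic.\qed

\subsection{Proof of Theorem \ref{holder}(a).}

Near the origin, $\phi$ will consist of narrow spikes on a lattice. Two close particles must then be at almost exactly a lattice distance. This costs little energy but a great deal of volume.

\subsection*{First step: The function $\phi$.}

We may assume that $\omega(1)\leq1$. The hypothesis says that $\varliminf s^{-1}\log(1/\omega(4^{-s}))=0$ as $s\to\infty$ through the integers. Let $s_0=1$, $r_0=1$ and $a_0=\omega(1/4)$. For $k\geq1$, let $M_k\geq1$ be a number that will be specified in the last step; apart from the fixed data, it depends only on $k$ and $s_{k-1}$. Choose an integer $s_k>2s_{k-1}$ such that the numbers
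\[
n_k=\lfloor s_k/M_k\rfloor,\qquad r_k=k/n_k,\qquad a_k=2^{-k}\omega(4^{-s_k})
\]
satisfy $n_k\geq8$, $r_k\leq r_{k-1}/2$ and
\begin{equation}\label{choice}
4^{s_{k-1}}\bigl(s_k2^{-s_k}+r_k\log(1/a_k)\bigr)\leq2^{-k}.
\end{equation}
This is possible by the hypothesis, since $r_k\leq2kM_k/s_k$. Define
\[
\psi_k(u)=\max\bigl(2^{-s_k},\,2-4^{s_k}\operatorname{dist}(u,2^{-s_k}\ZZ)\bigr),\qquad\chi_k(u)=\min\bigl(1,(|u|-r_{k+1})_+\bigr),
\]
and let $\phi=\sum_{k\geq0}a_k\psi_k\chi_k$. This function is even, bounded by $4$, and positive outside $0$. The product $\psi_k\chi_k$ takes values in $[0,2]$ and is $2\cdot4^{s_k}$-Lipschitz. By \eqref{concave}, $\phi$ has modulus $4\omega$.

\subsection*{Second step: A measure of finite energy.}

Let $\lambda$ be the law of $\sum_{j\geq1}\xi_j2^{-j}$, where $\xi_j=0$ if $s_k<j\leq2s_k$ for some $k\geq0$, and the other digits are independent fair bits. For $k\geq1$, each interval of $\mathcal D_{s_k}$ has mass at most $4^{s_{k-1}}2^{-s_k}$. Summing separately over the free and the frozen digits, and using \eqref{choice}, we get
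\[
N(\lambda)^2\leq2+\sum_{k\geq1}s_k4^{s_{k-1}}2^{-s_k}<\infty .
\]
Since $r_k\geq2^{-s_k}$, we also have $\lambda\otimes\lambda(|x-y|<2r_k)\leq6\cdot4^{s_{k-1}}r_k$.

For $\lambda\otimes\lambda$-almost every $(x,y)$, the difference $u=x-y$ is nonzero and lies within $4^{-s_k}$ of $2^{-s_k}\ZZ$ for all $k$. So $\psi_k(u)\geq1$ for all $k$. If $k\geq0$ is the least index with $|u|\geq2r_{k+1}$, then $\phi(u)\geq a_k|u|/2$. Therefore
\[
-\log\phi(u)\leq\log\frac2{a_0|u|}+\sum_{k\geq1}1_{|u|<2r_k}\log\frac1{a_k}.
\]
The right side is integrable by \eqref{choice}, and $I(\lambda)<\infty$.

\subsection*{Last step: Escape of mass.}

Let $n=n_k$ with $k\geq1$. We first bound $Z_n$ from below. Take $x_i\in[1+3ir_k,1+(3i+1)r_k]$ for $1\leq i\leq n$. These intervals lie in $[1,3k+2]$ and have length at least $1/n$. Keeping only the term $k-1$ in $\phi$, we find
\[
\Phi(x_i,x_j)\geq a_{k-1}2^{-s_{k-1}}\bigl(|i-j|/n\bigr)^3 .
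\]
Since $\sum_{i<j}\log(n/|i-j|)\leq n^2$, we obtain $Z_n\geq e^{-D_kn^2}$. Apart from the fixed data, $D_k$ depends only on $k$ and $s_{k-1}$.

On $[0,r_k]$, only the terms $l\geq k$ of $\phi$ are nonzero. Since $\int_0^1\psi_l\leq5\cdot2^{-s_l}$, we have $\int_0^{r_k}\phi\leq5\cdot2^{-s_k}$. The density of $\rho$ belongs to $L^p$ for some $p>1$. So H\"older's inequality gives
\begin{equation}\label{gap}
\sup_{x\geq0}\int_x^{x+r_k}\phi(y-x)\,d\rho(y)\leq Ce^{-cs_k}.
\end{equation}
Here and below, $C$ and $c$ are positive constants that depend only on $V$ and $b$.

Suppose that $\mu_n([0,k/8])\geq1/2$, and order the particles. At most $n/8$ of the gaps inside $[0,k/8]$ exceed $r_k$. So at least $n/4$ gaps between consecutive particles are at most $r_k$. Fix the order and the set of these short gaps; there are at most $n!\,2^n$ choices. Keep the factors $\phi$ that belong to the short gaps, and bound the others by $4$. The factors $|x_i-x_j|^2$ are at most $Ce^{V(x_i)+V(x_j)}$. Integrating from the rightmost particle to the leftmost, with \eqref{gap} at each short gap, we get
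\[
\PP\bigl(\mu_n([0,k/8])\geq1/2\bigr)\leq\exp\bigl((C+D_k)n^2-cs_kn\bigr).
\]
We take $M_k=\max(1,(C+D_k+1)/c)$. Since $s_k\geq M_kn$, the right side is at most $e^{-n^2}$. Every probability measure belongs to one of the open sets $\{\lambda:\lambda([0,R))>1/2\}$, so the ensemble is erratic.\qed

\section{Perspectives.}

Theorem \ref{general} does not cover the moduli with $\mathcal J(\omega)=\infty$ for which $\omega(t)\log^2t$ oscillates near $0$. We used the monotonicity assumption to control the sums $\sum_{j>2^k}\omega(2^{-j})$. This suggests that the test for an arbitrary modulus should involve $\int_0^t\omega(u)\,du/u$ in place of $\omega(t)$, but we have not proved such a characterization.

The proof of Lemma \ref{stable} does not use the dimension, while the proofs of Theorems \ref{general}(b) and \ref{monotone} use the order of the real line. It would be interesting to find the threshold when the particles live in the plane and $g$ is a homeomorphism.

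\end{document}
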